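# Mixtures of Measurable Subsets That Preserve Prescribed Integrals

Claude

*Autonomous unpublished manuscript*

Morris showed that no mixture, or abstract convex combination, of measurable sets makes every additive set function convex. We show that on a finite atomless measure space with separable $L_1$ this obstruction disappears for every finite family. Given $n$ integrable functions, we construct a bijection between the $[0,1]$-valued functions and the measurable sets which is uniformly continuous in both directions and preserves the $n$ integrals exactly. For the family of all densities measurable with respect to a sub-σ-algebra, a continuous mixture of the required kind exists if and only if the space is atomless over that sub-σ-algebra.

## 1. INTRODUCTION

Optimization over the measurable subsets of a space $(X,\mathcal A,m)$ is hampered by the absence of convex combinations. Morris [1] asked whether they could be supplied by a *mixture* in the sense of von Neumann and Morgenstern [2]. This is an operation $\langle\lambda,\Omega,\Lambda\rangle\in\mathcal A$, defined for $\lambda\in[0,1]$ and $\Omega,\Lambda\in\mathcal A$, which satisfies
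$$\langle1,\Omega,\Lambda\rangle=\Omega,\qquad \langle\lambda,\Omega,\Lambda\rangle=\langle1-\lambda,\Lambda,\Omega\rangle,\qquad \langle\lambda,\langle\mu,\Omega,\Lambda\rangle,\Lambda\rangle=\langle\lambda\mu,\Omega,\Lambda\rangle .$$
He proved that no mixture makes all additive set functions convex [1, Proposition 3.1], and therefore defined convexity through weak* convergent sequences. His proof uses a density chosen after the mixture. In a particular problem the densities are given in advance.

EXAMPLE 1.1. Regions of a plate are to be blended so that area, mass and cost all interpolate linearly. Liapunov's theorem provides a suitable region for each triple $(\lambda,\Omega,\Lambda)$ separately. It does not say that these choices can be made consistent under repeated blending, or stable under small changes of the regions.

PROBLEM 1.1. Given $V\subseteq L_1(X,\mathcal A,m)$, find a uniformly continuous mixture such that
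$$\int_{\langle\lambda,\Omega,\Lambda\rangle}f\,dm=\lambda\int_\Omega f\,dm+(1-\lambda)\int_\Lambda f\,dm,\qquad f\in V.\tag{1.1}$$

Condition (1.1) says that the additive set functions with densities $f$ and $-f$ are both convex.

Let $K=\{u\in L_1:0\le u\le1\}$. By Liapunov's theorem [3], $K$ and $\mathcal A$ have the same image under finitely many integrals; a conditional version is in [4]. Samet showed that a finite dimensional atomless vector measure is an open map onto its range and has a continuous right inverse [5, 6]. Bessaga and Pełczyński [7] showed that, in the separable atomless case, $K$ and $\mathcal A$ are both homeomorphic to Hilbert space. That theorem controls neither integrals nor moduli of continuity. Peng, Xie and Yang [8] recently constructed uniformly continuous retractions onto a probability measure algebra.

We assume that $m$ is finite and atomless and that $L_1$ is separable. Our main result, Theorem 4.4, is that for every finite $V$ there is a *bijection* $H:K\to\mathcal A$, uniformly continuous in both directions, with $\int_{H(u)}f\,dm=\int uf\,dm$ for $f\in V$. Then
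$$\langle\lambda,\Omega,\Lambda\rangle=H\big(\lambda H^{-1}\Omega+(1-\lambda)H^{-1}\Lambda\big)\tag{1.2}$$
solves Problem 1.1 and satisfies every identity valid in convex sets. Thus Morris's proposition cannot be improved to any finite family of densities, even if uniform continuity is demanded. When $V$ consists of all densities measurable with respect to a sub-σ-algebra, Theorem 4.6 gives a necessary and sufficient condition for solvability.

Section 2 treats the problem without exact constraints. Section 3 shows that a vector measure is a trivial bundle over the interior of its range, and Section 4 identifies the fiber. Three tools are adapted from geometric topology: Bing's shrinking criterion [9], the patching argument of Ehresmann's fibration theorem, and the wrapping of a product structure around a circle (cf. [10]).

## 2. THE PROBLEM WITHOUT CONSTRAINTS

ASSUMPTION. The space $(X,\mathcal A,m)$ is atomless, $L_1(X,\mathcal A,m)$ is separable, and $m$ is normalized so that $mX=1$.

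We work modulo null sets and identify sets with their characteristic functions. Thus $\mathcal A\subseteq K$, both with the $L_1$ metric. By Carathéodory's isomorphism theorem, $X$ may be replaced by any standard atomless probability space.

DEFINITION 2.1. A *uniform* map is a uniformly continuous one. An *equivalence*, written $\cong$, is a bijection which is uniform in both directions. A *near-equivalence* is a uniform limit of equivalences.

For a bounded complete separable metric space $S$, let $L(S)$ be the complete space of measurable maps $X\to S$ with metric $\int d(y,y')\,dm$. Thus $\mathcal A=L(\{0,1\})$ and $K=L([0,1])$. Products carry the sum metric. We use three elementary facts.

(i) A uniform map $S\to S'$ induces a uniform map $L(S)\to L(S')$. Indeed a concave modulus of continuity is inherited, by Jensen's inequality.

(ii) A finite or countable partition of $X$ into sets $X_i$ of positive measure expresses $L(S)$ as a product of copies of itself, with metrics scaled by $mX_i$. Equivalences of the factors combine to an equivalence. In particular $L(S)=Z_1\times Z_2$, where both factors are equivalent to $L(S)$ and $Z_1$ has arbitrarily small diameter.

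(iii) Replacing $X$ by $X\times X$ identifies $L(S)$ with $L(L(S))$.

The first lemma is a retraction statement of the type studied in [8]. We give a proof because the two inclusions will be needed.

LEMMA 2.1. *There is a uniform map $R:K\to\mathcal A$ with $\{u=1\}\subseteq R(u)\subseteq\{u>0\}$.*

*Proof.* Let $\mathcal A$ be generated by independent standard normal variables $g_{k,i}$, $k,i\ge1$. For $j\ge0$, let $u_j$ be the conditional expectation of $u$ given all $g_{k,i}$ with $i\le j$. Put $e_j=\|u-u_j\|_2^2$ and $e_{-1}=1$, so that $e_j\downarrow0$. With $\epsilon_k=32^{-k}$, define
$$q_{k,j}=\min(e_{j-1},\epsilon_k)-\min(e_j,\epsilon_k),\qquad \gamma_k(u)=\sum_{j\ge0}(q_{k,j}/\epsilon_k)^{1/2}g_{k,j+1}.$$
Each $\gamma_k(u)$ is standard normal.

Regard the $q_{k,j}$ as functions of the increments $c_j=e_{j-1}-e_j$. Raising one $c_i$ by $\eta$ raises $q_{k,i}$ by at most $\eta$, raises no other $q_{k,j}$, and does not lower their sum. Hence $c\mapsto q_{k,\cdot}$ is 2-Lipschitz in $\ell_1$. Also $c_j=\|u_j-u_{j-1}\|_2^2$ for $j\ge1$, and $\sum c_j=1$. Orthogonality and the Cauchy–Schwarz inequality give $\|c(u)-c(u')\|_{\ell_1}\le4\|u-u'\|_2$. Consequently
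$$\|\gamma_k(u)-\gamma_k(u')\|_2^2\le8\|u-u'\|_2/\epsilon_k .$$

Let $\mathcal N$ be the normal distribution function and $\theta(u)=\sum_k2^{-k}\mathcal N(\gamma_k(u))$. Then $\theta:K\to K$ is uniform and $0<\theta(u)<1$. So $R(u)=\{u>\theta(u)\}$ satisfies the inclusions.

Fix $k$ and let $J$ be the least index with $e_J<\epsilon_k$. Since $q_{k,j}=0$ for $j<J$, the variable $\gamma_k(u)$ is independent of the family consisting of $u_J$ and the other $\gamma_l(u)$. Taking $\delta=4^{-k}$, we obtain
$$m\{|u-\theta(u)|\le\delta\}\le\epsilon_k\delta^{-2}+m\{|u_J-\theta(u)|\le2\delta\}\le5\cdot2^{-k}.$$
Therefore
$$m(R(u)\triangle R(u'))\le5\cdot2^{-k}+4^k\big(\|u-u'\|_1+\|\theta(u)-\theta(u')\|_1\big)$$
for every $k$, and $R$ is uniform. Q.E.D.

LEMMA 2.2 (Shrinking). *Let $P:Y\to Z$ be a uniform surjection of complete metric spaces. Suppose that for each $\epsilon>0$ there are an equivalence $h:Y\to Y$ and a $\delta>0$ such that*

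(a) *$d(Phy,Py)\le\epsilon$ for all $y$;*

(b) *$d(Py,Py')\le\delta$ implies $d(hy,hy')\le\epsilon$.*

*Then $P$ is a near-equivalence. If $f$ is a continuous map on $Z$ and every $h$ satisfies $fPh=fP$, the approximating equivalences $H$ can be chosen with $fH=fP$.*

*Proof.* Fix $\eta>0$. We choose $\epsilon_i$, with corresponding $h_i$ and $\delta_i$, inductively. Put $k_0=\mathrm{id}$, $k_i=h_1\cdots h_i$ and $P_i=Pk_i^{-1}$. Take $\epsilon_{i+1}\le2^{-i-2}\min(\eta,\delta_1,\dots,\delta_i)$ so small that $k_i$ sends $\epsilon_{i+1}$-close points to $2^{-i}$-close points.

By (a), $P_{i+1}$ is within $\epsilon_{i+1}$ of $P_i$. So $P_i$ converges uniformly to a uniform map $H$, within $\eta$ of $P$ and within $\delta_i/4$ of $P_i$. By (b), $d(Hy,Hy')\le\delta_i/2$ implies $d(y,y')\le2^{1-i}$. Hence $H$ is injective with uniform inverse, and its image is closed. The image is dense because each $P_i$ is onto. The last assertion follows from $fP_i=fP$. Q.E.D.

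LEMMA 2.3. *Let $Z=L(S)$ and let $A$ be a complete metric space. Suppose that for each $\epsilon>0$ there are an equivalence $h$ of $A\times Z$ with itself and a uniform $\phi:Z\to A$ such that the $A$-component of $h(a,z)$ is always within $\epsilon$ of $\phi(z)$. Then the projection $A\times Z\to Z$ is a near-equivalence.*

*Proof.* Write $Z=Z_1\times Z_2$ with $Z_1\cong Z$ and $\operatorname{diam}Z_1\le\epsilon$. Let $h$ act on $A\times Z_1$ and leave $Z_2$ fixed. Conditions (a) and (b) of Lemma 2.2 hold with $4\epsilon$ in place of $\epsilon$. Q.E.D.

Taking for $h$ the interchange of factors shows that the projections $Z\times Z\to Z$ are near-equivalences.

Let $T$ be $\{-1,1\}$ or the unit circle $\mathbb T$. For a bounded uniform $r:S\to[0,\infty)$, put
$$S[r,T]=\{(s,\xi)\in S\times\mathbb C:\xi\in r(s)T\}.$$

LEMMA 2.4. *There is an equivalence $L(S[r,T])\times L(T)\to L(S)\times L(T)$ which preserves the $L(S)$-coordinate.*

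*Proof.* We apply Lemma 2.2 to $P(s,\xi,z)=(s,z)$ and $f(s,z)=s$. Write $z=(z_1,z_2)\in Z_1\times Z_2$ with $\operatorname{diam}Z_1\le\epsilon$, and fix an equivalence $j:Z_1\to L(T)$. Let $\psi$ be a continuous $[0,1]$-valued function which is 0 on $[0,\epsilon/2]$ and 1 on $[\epsilon,\infty)$. Put $W=R(\psi\circ r\circ s)$.

Let $h$ interchange the values of $\xi/r(s)$ and $jz_1$ on $W$ and change nothing else. It preserves $s$, hence $W$, so it is an involution. It is uniform because $W$ depends uniformly on $s$ and $r(s)>\epsilon/2$ on $W$.

Condition (a) holds since $Z_1$ is small. Off $W$ we have $r(s)<\epsilon$. So the new $\xi$ is within $\epsilon$ of $\chi_W\,r(s)\,jz_1$, a uniform function of $(s,z)$. This gives (b) with $4\epsilon$. Q.E.D.

PROPOSITION 2.5. *Let $\mathcal G=L(\mathbb T)$. Then $\mathcal G\times\mathcal A\cong\mathcal A$. For each $\epsilon>0$ there is an equivalence $J:\mathcal A\to K$ with $|\int J(\Omega)\,dm-m\Omega|\le\epsilon$ for all $\Omega$.*

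*Proof. Step 1.* Let $\Gamma$ be the group of $N$-th roots of unity, $N=2^k$. Then $L(\Gamma)\cong\mathcal A^k\cong\mathcal A$. For $\zeta\in\Gamma$ choose a continuous $\psi_\zeta:\mathbb T\to[0,1]$ equal to 1 within distance $\pi/N$ of $\zeta$ and to 0 beyond distance $2\pi/N$. For $a\in\mathcal G$, let $\hat a(x)$ be the first $\zeta$, in a fixed order, with $x\in R(\psi_\zeta\circ a)$. Then $a\mapsto\hat a$ is uniform and $|\hat a-a|\le2\pi/N$.

The map
$$h(a,y)=(ay/\hat a,\;y/\hat a)$$
is an equivalence of $\mathcal G\times L(\Gamma)$, since $a$ is the quotient of the two components. Its first component is within $2\pi/N$ of $y$. By Lemma 2.3, the projection $\mathcal G\times\mathcal A\to\mathcal A$ is a near-equivalence.

*Step 2.* Let $I=[0,1]$ and $r(t)=t(1-t)$. The space $I[r,\{\pm1\}]$ is a circle, and its projection to $I$ may be written $\kappa(e^{i\pi t})=|t|$, $|t|\le1$. Lemma 2.4 gives an equivalence $\mathcal G\times\mathcal A\to K\times\mathcal A$ whose first component is $\kappa\circ a$.

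*Step 3.* In $\{1,2,3\}\times I$ identify $(2,0)$ with $(3,0)$. Identifying also $(1,1)$ with $(2,1)$ produces an arc $S$. Identifying instead $(3,1)$ with $(2,1)$ produces the disjoint union $S'$ of an arc and a circle. Over $[0,\frac23]$ the identity is a homeomorphism between these spaces. Over $[\frac13,1]$ the interchange of the labels 1 and 3 is one.

Let $\psi:I\to I$ be continuous, 0 on $[0,\frac13]$ and 1 on $[\frac23,1]$. Given an element of $L(S)$ with $I$-coordinate $t\in K$, interchange the labels 1 and 3 on $R(\psi\circ t)$. This is an equivalence $L(S)\to L(S')$, whose inverse is given by the same rule. Hence $K\cong L(S')$.

Now $S'$ is homeomorphic to $(\{0,1\}\times I)[r,\{\pm1\}]$ with $r(b,t)=bt(1-t)$. Lemma 2.4 therefore yields an equivalence
$$K\times\mathcal A\to\mathcal A\times K\times\mathcal A$$
whose first component is a uniform function of the $K$-variable alone. Merge the two factors $\mathcal A$ on the right by an equivalence close to the first projection. Lemma 2.3 now shows that the projection $K\times\mathcal A\to K$ is a near-equivalence.

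*Step 4.* Consider the composition
$$L(\Gamma)\to\mathcal G\times L(\Gamma)\xrightarrow{\,h\,}\mathcal G\times L(\Gamma)\to K\times\mathcal A\to K.$$
The first map inverts an equivalence close to the projection. The third comes from Step 2, and the last is an equivalence close to the projection. For large $N$ the result is an equivalence within $\epsilon/2$ of $y\mapsto\kappa\circ y$.

List $\Gamma$ as $\zeta_0,\dots,\zeta_{N-1}$ in order of increasing $\kappa$. Then $|\kappa(\zeta_j)-j/(N-1)|\le1/N$. Cut $X$ into $k$ pieces of measures $2^i/(N-1)$, $0\le i<k$, and read the indicators of $\Omega$ on these pieces as the binary digits of $j$. This identifies $\mathcal A$ with $L(\Gamma)$ so that $|m\Omega-\int\kappa\circ y\,dm|\le1/N$. Q.E.D.

## 3. LOCAL THEORY

Let $Y$ denote either $\mathcal A$ or $K$. Let $v:X\to\mathbb R^n$ be bounded, measurable and *spanning*, meaning that it does not lie a.e. in a proper subspace. Put
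$$p(y)=\int yv\,dm,\qquad \mathcal R=p(K),\qquad c=\tfrac12\int v\,dm,\qquad Y_v=\{y\in Y:p(y)=c\}.$$
The compact convex set $\mathcal R$ is symmetric about its interior point $c$, and $p(\mathcal A)=\mathcal R$ by Liapunov's theorem.

We wish to change $p(y)$ by a prescribed vector in a reversible way. Adjoining a small set is not reversible, so we first construct moves on a model space $S$.

Fix $a_1,\dots,a_N\in\mathbb R^n$. If $Y=K$, let $S=[0,1]^N$ with the $\ell_1$ metric, and let $\beta$ be the identity. If $Y=\mathcal A$, let $S$ be the space of infinite words $s=s_1s_2\cdots$ in the alphabet $\{0,1\}^N$, with
$$d(s,s')=\sum_k2^{-k}\|s_k-s'_k\|_1,\qquad\beta(s)=\sum_k2^{-k}s_k.$$
In both cases $\beta$ maps $S$ onto $[0,1]^N$. Put $q(s)=\sum_i\beta_i(s)a_i$.

LEMMA 3.1. *Let $q(s^0)$ be interior to $q(S)$, let $e$ be a unit vector, and let $0<\epsilon<1$. There are a bi-Lipschitz bijection $g:S\to S$, a Lipschitz $w:S\to[0,\infty)$ and a constant $C$ such that $w(s^0)>0$, $w(g^{-1}s^0)>0$, and*
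$$|q(gs)-q(s)-w(s)e|\le\epsilon w(s),\qquad d(gs,s)\le Cw(s),\qquad s\in S.\tag{3.1}$$

*Proof.* First let $S$ be the cube. There are an affine right inverse $\iota$ of $q$ and a closed ball $B$ about $q(s^0)$ with $\iota(B)\subseteq(0,1)^N$. For $t\in B$, the fiber over $t$ is $\iota(t)+\{\xi\in\ker q:\nu_t(\xi)\le1\}$, where
$$\nu_t(\xi)=\max_i\max\{\xi_i/(1-\iota_i(t)),\,-\xi_i/\iota_i(t)\}.$$
The map $\iota(t)+\xi\mapsto(t,\nu_t(\xi)\xi/|\xi|)$, with $\iota(t)\mapsto(t,0)$, is bi-Lipschitz from the part of $S$ over $B$ onto the product of $B$ and the unit ball of $\ker q$. In these coordinates let $g$ replace $t$ by $t+\omega(t)e$, where $\omega(t)=\frac12\operatorname{dist}(t,\mathbb R^n\setminus B)$. Extend $g$ by the identity and take $w=\omega\circ q$.

Now let $S$ be the space of words. Choose $t>0$ and $s^\pm\in S$ with $q(s^\pm)=q(s^0)\pm te$. Choose $l$ with $2^{-l}\operatorname{diam}q(S)\le\epsilon t/2$. The prefixes $\alpha,\gamma_+,\gamma_-$ of length $l$ of $s^0,s^+,s^-$ are then distinct. For $k\ge0$ and $z\in S$, put
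$$g(\gamma_+^k\alpha z)=\gamma_+^{k+1}\alpha z,\qquad g(\gamma_-^{k+1}\alpha z)=\gamma_-^k\alpha z,$$
and let $w=t2^{-kl}$ at both arguments. Elsewhere let $gs=s$ and $w(s)=0$.

Thus $g$ shifts a doubly infinite chain of disjoint cylinders, so it is bijective. A common prefix of length $kl$ scales distances and differences of $q$ by $2^{-kl}$, which gives (3.1). On each cylinder of the chain, $g$ and $g^{-1}$ are similarities of ratio $2^{\pm l}$ and $w$ is constant. Their displacements, and $w$, are at most a fixed multiple of the distance from that cylinder to its complement. Hence $g$, $g^{-1}$ and $w$ are Lipschitz. Q.E.D.

LEMMA 3.2. *Given $N$ and $\delta>0$, there is a finite set $\Sigma$ of invertible measure preserving transformations of $[0,1]$ with the following property. For any measurable $B_1,\dots,B_N$ there are $T_1,\dots,T_N\in\Sigma$ with*
$$\Big|\bigcap_iT_i^{-1}B_i\Big|\ge\prod_i|B_i|-\delta .$$

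*Proof.* Identify $[0,1]$ with the Bernoulli space $\{0,1\}^{\mathbb F_2}$ of the free group on two generators. Let $M$ be the operator which averages over the generators and their inverses. The group permutes the nonconstant Walsh functions freely, so the mean zero functions carry a multiple of the regular representation. By Kesten's theorem [11], $M$ has norm $\sqrt3/2$ there. Hence for any $B,B'$ some word $T$ of length $k$ satisfies
$$|B\cap T^{-1}B'|\ge|B||B'|-(\sqrt3/2)^k.$$
Take $k$ large and apply this $N$ times. Q.E.D.

DEFINITION 3.1. A *slide* in the direction $e$ on a set $E\subseteq X$ consists of Lipschitz maps $(\sigma,y)\mapsto\Psi_\sigma y$ from $\mathbb R\times Y$ to $Y$ and $b:Y\to[0,\infty)$ such that

(i) $\Psi_\sigma$ changes only $y|_E$, in a way depending only on $y|_E$;

(ii) $\Psi_0$ is the identity and $\Psi_{-\sigma}=\Psi_\sigma^{-1}$;

(iii) $\sigma\mapsto p(\Psi_\sigma y)-\sigma e$ has Lipschitz constant at most $1/(2n)$ on $[-b(y),b(y)]$.

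A *chart* consists of $n$ slides on disjoint sets, one in each coordinate direction. Its *room* is the minimum of their functions $b$.

LEMMA 3.3. *For each compact $D\subseteq\operatorname{int}\mathcal R$ there are finitely many charts whose rooms $b_j$ satisfy $\inf\{\max_jb_j(y):y\in Y,\ p(y)\in D\}>0$.*

*Proof.* The set $\{u\in K:p(u)\in D\}$ is weak* compact. So it suffices to treat those $y\in Y$ in a weak* neighborhood of one of its points $u$.

*Choice of the model.* No nonzero linear functional $\ell$ attains its maximum over $\mathcal R$ at $p(u)$. Hence on a set of positive measure either $u<1$ and $\ell v>0$, or $u>0$ and $\ell v<0$. By compactness of the unit sphere, there are $\eta>0$ and vectors $a_1,\dots,a_N$ with $\max_i\ell a_i>0$ for all $\ell\ne0$, each of one of two types:

* $a_i$ is in the essential range of $v$ on $\{u\le1-2\eta\}$;
* $a_i$ is in the essential range of $-v$ on $\{u\ge2\eta\}$.

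Form $S$ and $q$ from these vectors. Since $0$ is interior to $\sum_i[0,\eta/2]a_i$, the compact set
$$S_0=\{s:\beta_i(s)\le1-\eta/2\text{ for all }i\}$$
is mapped into the interior of $q(S)$. Apply Lemma 3.1 with $\epsilon=1/(4n)$ at the points of $S_0$. By compactness we obtain, for each coordinate direction $e$, a finite list of pairs $(g,w)$ such that the sum of the functions $\min(w,w\circ g^{-1})$ has a positive lower bound on $S_0$. Let $C$ serve in (3.1) for all these pairs.

*Choice of the sets.* For each direction choose sets $E_1,\dots,E_N$ as follows. If $a_i$ is of the first type, require $u\le1-2\eta$ and $|v-a_i|\le1/(4nC)$ on $E_i$, and put $\tilde y=y$ there. If it is of the second type, require $u\ge2\eta$ and $|v+a_i|\le1/(4nC)$, and put $\tilde y=1-y$. As $m$ is atomless, all $nN$ sets can be taken disjoint and of one measure $\mu>0$. Let $U$ be the weak* neighborhood of $u$ on which the mean of $\tilde y$ over each of these sets is less than $1-\eta$.

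Fix a direction $e$. If $Y=K$, identify each $E_i$ with $[0,1]$, carrying the measure $\mu\,dx$. If $Y=\mathcal A$, identify it with $[0,1]\times\{1,2,\dots\}$, where level $k$ carries the measure $\mu2^{-k}dx$. Take $\Sigma$ from Lemma 3.2 with $\delta=\frac12(\eta/2)^N$.

For each $(T_1,\dots,T_N)\in\Sigma^N$, reading $\tilde y|_{E_i}$ at $T_ix$ encodes the restriction of $y$ to $\bigcup E_i$ as a map $s:[0,1]\to S$. If $y\in U$, then each set $\{x:\beta_i(s(x))\le1-\eta/2\}$ has measure at least $\eta/2$. So for some choice of the $T_i$,
$$|\{x:s(x)\in S_0\}|\ge\delta.\tag{3.2}$$

*The slides.* Fix $(T_i)$ and a pair $(g,w)$ from the list for $e$. For $\sigma\ge0$, let $\Psi_\sigma$ replace $s(x)$ by $gs(x)$ for $x\le x_0$, where
$$\mu\int_0^{x_0}w(s(x))\,dx=\min\Big\{\sigma,\ \mu\int_0^1w(s(x))\,dx\Big\}.$$
The choice of $x_0$ is immaterial, since $g$ fixes the zeros of $w$. Define $\Psi_{-\sigma}$ in the same way from $(g^{-1},w\circ g^{-1})$. It is the inverse of $\Psi_\sigma$, because the same $x_0$ serves for the return.

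Suppose $x_0\le x_0'$ belong to $(\sigma,y)$ and $(\sigma',y')$, with $\sigma,\sigma'\ge0$. Since $w$ is Lipschitz,
$$\mu\int_{x_0}^{x_0'}w(s'(x))\,dx\le|\sigma-\sigma'|+O(\|y-y'\|_1).$$
Together with the Lipschitz property of $g$ and the second inequality in (3.1), this shows that $\Psi$ is Lipschitz for $\sigma\ge0$. The same argument applies for $\sigma\le0$.

Applying $g$ on any set $B\subseteq[0,1]$ changes $p$ by $e\,\mu\int_Bw(s)\,dx$, with an error at most
$$\Big(\frac1{4n}+\frac{C}{4nC}\Big)\mu\int_Bw(s)\,dx.$$
The analogous estimate holds for $g^{-1}$. Hence $\Psi$ is a slide with
$$b(y)=\mu\int_0^1\min\{w(s(x)),w(g^{-1}s(x))\}\,dx.$$
By (3.2), the maximum of $b$ over the finitely many choices of $(T_i)$ and $(g,w)$ has a positive lower bound on $U\cap Y$. Take as charts all combinations of one such slide for each direction. Q.E.D.

PROPOSITION 3.4 (Triviality over the interior). *There is a bijection*
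$$\Xi:\operatorname{int}\mathcal R\times Y_v\to\{y\in Y:p(y)\in\operatorname{int}\mathcal R\},\qquad p(\Xi(t,y))=t,$$
*which is an equivalence over every compact subset of $\operatorname{int}\mathcal R$.*

*Proof.* Let $D\subseteq\operatorname{int}\mathcal R$ be compact, and let $D'\subseteq\operatorname{int}\mathcal R$ be a compact neighborhood of it. Choose charts $1,\dots,J$ and a number $b>0$ with $\max_jb_j\ge3b$ over $D'$.

*Step 1: Exact shifts in one chart.* For $\sigma\in\mathbb R^n$, let $\Gamma_\sigma$ apply the slides of chart $j$ with parameters $\sigma_1,\dots,\sigma_n$. They commute, so $\Gamma_{-\sigma}=\Gamma_\sigma^{-1}$. If $b_j(y)\ge b$, the map $\sigma\mapsto p(\Gamma_\sigma y)-p(y)-\sigma$ vanishes at 0 and is $\frac12$-Lipschitz on $|\sigma|\le b$. By the contraction principle, for $|\tau|\le b/2$ there is a unique $\sigma=\sigma(\tau,y)$ in this ball with
$$p(\Gamma_\sigma y)=p(y)+\tau .$$
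It is Lipschitz in $(\tau,y)$, and $|\sigma|\le2|\tau|$.

Extend its coordinates to Lipschitz functions on $\mathbb R^n\times Y$, truncated to $[-2|\tau|,2|\tau|]$. Put $\Phi^j_\tau y=\Gamma_{\sigma(\tau,y)}y$. Then $\Phi^j$ is Lipschitz and $\Phi^j_0$ is the identity. If $|\tau|\le b/2$ and $b_j\ge b$ at both $y$ and $\Phi^j_\tau y$, uniqueness gives
$$p(\Phi^j_\tau y)=p(y)+\tau,\qquad\Phi^j_{-\tau}\Phi^j_\tau y=y.\tag{3.3}$$

*Step 2: Patching.* The weights $\lambda_j=(b_j-2b)_+/\sum_i(b_i-2b)_+$ are Lipschitz over $D'$. Define
$$\Theta_\tau y=\Phi^J_{\lambda_J(y)\tau}\cdots\Phi^1_{\lambda_1(y)\tau}\,y.$$
All intermediate points are within $O(|\tau|)$ of $y$. So for small $\tau$, (3.3) applies to every factor with $\lambda_j(y)>0$, and $p(\Theta_\tau y)=p(y)+\tau$.

Conversely, let $z\in Y$ with $p(z)\in D+\tau$. For a probability vector $\nu=(\nu_1,\dots,\nu_J)$, put
$$y(\nu)=\Phi^1_{-\nu_1\tau}\cdots\Phi^J_{-\nu_J\tau}\,z.$$
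For small $\tau$ this point lies over $D'$, and $\nu\mapsto\lambda(y(\nu))$ is a self-map of the simplex with Lipschitz constant $O(|\tau|)\le\frac12$. It has a unique fixed point, which is Lipschitz in $(\tau,z)$.

At the fixed point, (3.3) applies to each factor with $\nu_j>0$, so $\Theta_\tau y(\nu)=z$. Every solution of $\Theta_\tau y=z$ arises in this way, with $\nu=\lambda(y)$. Thus, for $|\tau|$ below a bound depending only on $D$, the map $\Theta_\tau$ sends the fiber over each $t\in D$ bijectively onto the fiber over $t+\tau$. It and its inverse are Lipschitz jointly in $\tau$ and the point, and $\Theta_0$ is the identity.

*Step 3: Exhaustion.* Put $D_i=c+r_i(\mathcal R-c)$, where $0=r_0<r_1<\cdots\to1$. Choose the $r_i$ by subdividing each interval $[1-\frac1k,1-\frac1{k+1}]$ so finely that Step 2 provides shifts $\Theta^{(i)}_\tau$ over $D_i$ for all $\tau\in(r_{i+1}-r_i)(\mathcal R-c)$.

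Set $\Xi(c,y)=y$. For $t\in D_{i+1}$, let $t'$ be its radial retraction onto $D_i$, and set
$$\Xi(t,y)=\Theta^{(i)}_{t-t'}\,\Xi(t',y).$$
This extends the definition over $D_i$. By induction it is an equivalence over $D_{i+1}$. Q.E.D.

## 4. GLOBAL THEORY

### 4.1 *Finitely Many Integrals*

It remains to compare the fibers $\mathcal A_v$ and $K_v$ and to pass to the boundary of $\mathcal R$. For the scalar function $v=1$ the fibers are $\mathcal A_1=\{\Omega:m\Omega=\frac12\}$ and $K_1=\{u\in K:\int u\,dm=\frac12\}$.

LEMMA 4.1. *If $v:X\to\mathbb R^n$ is bounded and spanning, then $Y_v\cong Y_v\times Y$ and $Y_v\cong(Y_1)^n$.*

*Proof.* Put $\omega(v)=\min_{|\ell|=1}\int|\ell v|\,dm>0$, and let $0<2\|v\|_\infty mE<\omega(v)$. The condition $y\in Y_v$ reads
$$\int_{X\setminus E}(y-\tfrac12)v\,dm=-\int_E(y-\tfrac12)v\,dm.$$
The right side has norm at most $\frac12\|v\|_\infty mE$. The range of the left side is convex with support function $\frac12\int_{X\setminus E}|\ell v|\,dm$, so it contains a strictly larger ball about 0. Proposition 3.4, applied on $X\setminus E$, gives
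$$Y_v\cong Y\times Z,$$
where $Z$ is the central fiber for $v|_{X\setminus E}$. The first assertion follows from $Y\cong Y\times Y$. Moreover $Z$ does not depend on $v|_E$.

Let $v'$ equal the $i$-th coordinate vector on the $i$-th of $n$ cells of equal measure. Then $Y_{v'}\cong(Y_1)^n$. By Liapunov's theorem there is a partition $X=X_1\cup X_2$ which halves the Gram matrices of $v$ and $v'$. Both functions are therefore spanning on both parts.

Change $v$ into $v'$ one small set at a time, first on $X_2$ and then on $X_1$. The intermediate functions have a common bound, and $\omega$ has a common positive lower bound on them. So finitely many steps of the above kind suffice, and $Y_v\cong Y_{v'}$. Q.E.D.

DEFINITION 4.1. A uniform map $p$ from a metric space into a compact convex body $\mathcal R$ is *pinched* if each $t\in\partial\mathcal R$ has exactly one preimage and $\operatorname{diam}\{y:|p(y)-t|\le\delta\}\to0$ as $\delta\to0$, uniformly in $t\in\partial\mathcal R$.

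LEMMA 4.2. *Let $p:M\to\mathcal R$ and $p':M'\to\mathcal R$ be pinched. Let $H$ be a bijection between the parts over $\operatorname{int}\mathcal R$, with $p'H=p$, which is an equivalence over compact subsets. Then $H$ extends to an equivalence $M\to M'$ with $p'H=p$.*

*Proof.* Match the preimages of boundary points. Given $\epsilon$, take $\delta$ so that the diameters in Definition 4.1 for $p'$ are at most $\epsilon$. Sufficiently close points $y,y'$ satisfy $|p(y)-p(y')|\le\delta/4$. If $p(y)$ is within $\delta/2$ of the boundary, then $d(Hy,Hy')\le\epsilon$. Otherwise both points lie over the compact set at distance at least $\delta/4$ from the boundary, where $H$ is uniform. The same argument applies to $H^{-1}$. Q.E.D.

LEMMA 4.3. $\mathcal A_1\cong K_1$.

*Proof. Step 1: $\mathcal A_1\times\mathbb T\cong K_1\times\mathbb T$.* Put $a=0.01$. By Proposition 2.5 we may regard $\mathcal A$ and $K$ as one space $M$, on which the measure $f$ and the integral $f'$ satisfy $|f-f'|\le a/10$. Proposition 3.4 gives two coordinate systems: $(0,1)\times\mathcal A_1$ with first coordinate $f$, and $(0,1)\times K_1$ with first coordinate $f'$.

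Let $\omega_1$ be 1 on $[0.2,0.55]$ and 0 outside $(0.1,0.6)$. Let $\omega_2$ be 1 on $[0.45,0.8]$ and 0 outside $(0.4,0.9)$. Interpolate both linearly. Let $\alpha_i$ be the equivalence of $M$ which replaces $t$ by $t+a\omega_i(t)$ in the $i$-th coordinate system, and put $\gamma=\alpha_2\alpha_1$. Then:

* $|f\gamma-f|\le3a$ everywhere;
* $f\gamma-f\ge a/2$ where $0.2\le f\le0.78$;
* $\gamma$ is translation by $a$ in the first system where $0.2\le f\le0.35$;
* $\gamma$ is translation by $a$ in the second system where $0.6\le f\le0.78$.

Call a maximal run of consecutive $\gamma$-iterates in $\{0.2\le f\le0.75\}$ a *chain*. Along a chain, $f$ increases from below $0.23$ to above $0.72$ in at most $2/a$ steps. Its intersection with the band $\{0.2\le f\le0.35\}$ is a full progression of step $a$ in the first system. So chains correspond bijectively to points of $\mathcal A_1\times\mathbb R/a\mathbb Z$. Using the band $\{0.65\le f'\le0.7\}$, they also correspond bijectively to points of $K_1\times\mathbb R/a\mathbb Z$.

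The resulting bijection is an equivalence. Indeed, close points have close representatives in the middle of one band. These are carried into the other band by a common power $\gamma^j$ with $|j|\le2/a$, and these finitely many powers are uniform.

*Step 2: Removal of the circle.* On $Y=\mathcal A$ or $K$, put $r(y)=t(1-t)$, where $t=\int y\,dm$. The map $t:Y[r,\mathbb T]\to[0,1]$ is pinched. Over $(0,1)$ it is a product with fiber $Y_1\times\mathbb T$, uniformly over compact subsets. Step 1 and Lemma 4.2 give an equivalence $\mathcal A[r,\mathbb T]\cong K[r,\mathbb T]$ preserving $t$. By Lemma 2.4,
$$L(\mathcal A)\times\mathcal G\cong L(\mathcal A[r,\mathbb T])\times\mathcal G\cong L(K[r,\mathbb T])\times\mathcal G\cong L(K)\times\mathcal G .$$
Each of these equivalences preserves $t$ pointwise. Identify $L(\mathcal A)$ with $\mathcal A$ and $L(K)$ with $K$ by means of $X\times X$. The composition then preserves the total integral, so
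$$\mathcal A_1\times\mathcal G\cong K_1\times\mathcal G.$$
Finally $Y\times\mathcal G\cong Y$ in both cases, by Proposition 2.5. Lemma 4.1 gives
$$Y_1\times\mathcal G\cong Y_1\times Y\times\mathcal G\cong Y_1\times Y\cong Y_1,$$
and the lemma follows. Q.E.D.

THEOREM 4.4 (Liapunov's theorem as an equivalence). *Let $(X,\mathcal A,m)$ be a finite atomless measure space with $L_1$ separable, and let $v:X\to\mathbb R^n$ be integrable. There is a bijection $H:K\to\mathcal A$, uniformly continuous in both directions, such that*
$$\int_{H(u)}v\,dm=\int_Xuv\,dm,\qquad u\in K.$$

*Proof.* Replace $m$ by $(1+|v|)m$ and $v$ by $v/(1+|v|)$, and normalize. The two measures are finite and have the same null sets, so they give uniformly equivalent metrics on $K$. Thus we may assume that $v$ is bounded.

For $d=0,1,\dots,n$ in turn, remove from what remains of $X$ every set $\{v\in W\}$ of positive measure, where $W$ is a $d$-dimensional subspace. At each stage these sets are essentially disjoint, hence countable in number. We obtain a countable partition of $X$. On each piece, $v$ lies in a subspace $W$, and $\ell v\ne0$ a.e. for every nonzero functional $\ell$ on $W$.

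By fact (ii) of Section 2 it suffices to treat one piece. If $W=\{0\}$, use Proposition 2.5. Otherwise we may take the piece to be $X$ and $W=\mathbb R^n$. Lemmas 4.1 and 4.3 give
$$K_v\cong(K_1)^n\cong(\mathcal A_1)^n\cong\mathcal A_v.$$
By Proposition 3.4 we obtain a bijection over $\operatorname{int}\mathcal R$ which preserves $p$ and is an equivalence over compact subsets.

By Lemma 4.2, it remains to show that $p$ is pinched on $K$ and on $\mathcal A$. Let a unit functional $\ell$ attain its maximum over $\mathcal R$ at $t\in\partial\mathcal R$, and put $\Omega=\{\ell v>0\}$. For $u\in K$,
$$\int|u-\chi_\Omega|\,|\ell v|\,dm=\ell(t-p(u)).$$
So $\chi_\Omega$ is the only preimage of $t$, and for every $\delta>0$,
$$\|u-\chi_\Omega\|_1\le m\{|\ell v|\le\delta\}+|t-p(u)|/\delta .$$
The first term on the right tends to 0 with $\delta$ for each $\ell$. The convergence is uniform in $\ell$, since $v$ is bounded and the unit sphere is compact. Q.E.D.

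COROLLARY 4.5. *Under the hypotheses of Theorem 4.4 there is a mixture on $\mathcal A$, uniformly continuous in $(\lambda,\Omega,\Lambda)$, for which every set function $F(\Omega)=\varphi(\int_\Omega v\,dm)$ with $\varphi$ convex satisfies*
$$F(\langle\lambda,\Omega,\Lambda\rangle)\le\lambda F(\Omega)+(1-\lambda)F(\Lambda).$$

*Proof.* The mixture (1.2) is uniformly continuous because $K$ is bounded, and it satisfies (1.1) for the components of $v$. Q.E.D.

*Remark.* These are the set functions of [1, Example 3.1]. Any program with finitely many of them as objective and constraints becomes an ordinary convex program under the single change of variable $H$. The same change of variable identifies its feasible and optimal families with those of the relaxed problem on $K$.

### 4.2 *Densities Measurable with Respect to a Sub-σ-Algebra*

DEFINITION 4.2. Let $\mathcal B\subseteq\mathcal A$ be a sub-σ-algebra. A set $E$ of positive measure is an *atom over* $\mathcal B$ if every measurable subset of $E$ equals $B\cap E$, up to a null set, for some $B\in\mathcal B$. If there is no such set, $\mathcal A$ is *atomless over* $\mathcal B$.

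THEOREM 4.6. *Under the Assumption, the following are equivalent.*

(i) *$\mathcal A$ is atomless over $\mathcal B$.*

(ii) *There is an equivalence $H:K\to\mathcal A$ with $\mathbb E(\chi_{H(u)}\mid\mathcal B)=\mathbb E(u\mid\mathcal B)$ for all $u$.*

(iii) *Problem 1.1 is solvable for $V=L_1(X,\mathcal B,m)$.*

(iv) *Some mixture which is continuous in $\lambda$ satisfies (1.1) for this $V$.*

*In* (ii), *the moduli of continuity of $H$ and $H^{-1}$ can be chosen independently of $\mathcal B$.*

*Proof.* Assume (i). By Rokhlin's theorem [12], the measure algebra is that of a product $X_0\times[0,1]$, with $\mathcal B$ generated by the first coordinate. Apply in each fiber $[0,1]$ the same equivalence, given by Theorem 4.4 with $v=1$. By Jensen's inequality, its concave moduli of continuity serve for the resulting map and its inverse. This proves (ii) and the last assertion. Formula (1.2) gives (iii), which implies (iv).

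Assume (iv), and suppose $E$ is an atom over $\mathcal B$. For $\lambda<1$, put $\Omega_\lambda=\langle\lambda,E,\varnothing\rangle$ and write $\Omega_\lambda\cap E=B\cap E$ with $B\in\mathcal B$. By (1.1) with $f=\chi_B$,
$$m(B\cap E)\le m(B\cap\Omega_\lambda)=\lambda\,m(B\cap E).$$
So $\Omega_\lambda\cap E$ is null for every $\lambda<1$, whereas $\Omega_1=E$. This contradicts continuity in $\lambda$. Q.E.D.

The last argument is a localized form of Morris's, which concerns $\mathcal B=\mathcal A$.

EXAMPLE 4.1. Let $X=[0,1]\times\{1,2,\dots\}$, where level $k$ carries the measure $2^{-k}dx$, and let $\mathcal B$ be generated by the first coordinate. Binary expansion shows that $K$ and $\mathcal A$ have the same image under $\mathbb E(\,\cdot\mid\mathcal B)$. But $[0,1]\times\{1\}$ is an atom over $\mathcal B$. So for infinite families, equality of the two ranges does not guarantee a continuous mixture.

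## 5. CONCLUDING REMARKS

Theorem 4.6 applies to the finite element partitions of [1, Section 4.1]. Each partition has a mixture under which the measure in every cell interpolates exactly, with a modulus of continuity independent of the mesh. Along an increasing sequence of partitions generating $\mathcal A$, the mixed sets converge weak* to $\lambda\chi_\Omega+(1-\lambda)\chi_\Lambda$. Thus the limits on which Morris bases his definition of convexity are reached by an equicontinuous sequence of true mixtures, although by his proposition no mixture attains them.

The shrinking argument gives no explicit modulus, and we do not know whether $H$ in Theorem 4.4 can be taken Hölder continuous in both directions. We also leave open the solvability of Problem 1.1 for an arbitrary infinite dimensional subspace $V$.
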